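\documentclass[11pt]{amsart}

\usepackage{amsmath,amssymb,mathtools}
\usepackage[colorlinks, linkcolor=blue, citecolor=blue]{hyperref}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{remark}[definition]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bm}{\boldsymbol}
\newcommand{\BB}{\bm{B}}
\newcommand{\EE}{\bm{E}}
\newcommand{\FF}{\bm{F}}
\newcommand{\GG}{\bm{G}}
\newcommand{\HH}{\bm{H}}
\newcommand{\II}{\bm{I}}
\newcommand{\JJ}{\bm{J}}
\newcommand{\LL}{\bm{L}}
\newcommand{\MM}{\bm{M}}
\newcommand{\PP}{\bm{P}}
\newcommand{\QQ}{\bm{Q}}
\newcommand{\RR}{\bm{R}}
\newcommand{\Sm}{\bm{S}}
\newcommand{\UU}{\bm{U}}
\newcommand{\XX}{\bm{X}}
\newcommand{\YY}{\bm{Y}}
\newcommand{\ZZ}{\bm{Z}}
\newcommand{\DD}{\bm{\Delta}}
\newcommand{\Xs}{\bm{X}_{\star}}
\newcommand{\Vs}{\bm{V}_{\star}}
\newcommand{\Ws}{\bm{W}_{\star}}
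\newcommand{\Ss}{\bm{\Sigma}_{\star}}
\newcommand{\Ps}{\bm{P}_{\star}}
\newcommand{\Qs}{\bm{Q}_{\star}}
\newcommand{\Aop}{\mathcal{A}}
\newcommand{\Dop}{\mathcal{D}}
\newcommand{\Tr}{\mathcal{T}_r}
\newcommand{\nop}[1]{\Vert #1\Vert_2}
\newcommand{\nf}[1]{\Vert #1\Vert_{\mathrm F}}
\newcommand{\nr}[1]{\Vert #1\Vert_{(r)}}
\newcommand{\nn}[1]{\vert\mkern-2mu\vert\mkern-2mu\vert #1\vert\mkern-2mu\vert\mkern-2mu\vert}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}

\title[Scaled Gradient Descent via Random Rotations]{A Short Proof of Rank-Optimal Sampling Complexity for Scaled Gradient Descent via Random Rotations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Scaled gradient descent (ScaledGD) is a preconditioned method for recovering an $n_1\times n_2$ matrix of rank $r$ from linear measurements. Li and Huang showed that $O((n_1+n_2)r\kappa^2)$ Gaussian measurements suffice for it to converge from the spectral initialization, at a linear rate independent of the condition number $\kappa$. Their proof compares the iterates with an exponentially large family of virtual sequences. In this paper, we give a short proof that needs no such decoupling. We fix the measurement operator and rotate its argument by a random orthogonal matrix. Up to that rotation, the sampling error in the gradient is an odd Lipschitz function on the orthogonal group, so concentration of measure bounds its operator norm. One contraction estimate then covers the whole trajectory. The argument allows step sizes up to $1/2$, and it applies to any operator with a sufficiently small restricted isometry constant, independent of $r$, once that operator is randomly rotated.
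\end{abstract}

\maketitle

\section{Introduction}

\subsection{Problem setup}
Let $\Xs\in\R^{n_1\times n_2}$ be an unknown matrix of rank $r$ and condition number $\kappa$. We observe $\bm y=\Aop(\Xs)\in\R^m$, where
\begin{equation}\label{eq:A}
[\Aop(\XX)]_i:=\frac1{\sqrt m}\langle \bm A_i,\XX\rangle,\qquad i=1,\dots,m,
\end{equation}
and try to recover $\Xs$ by solving
\begin{equation}\label{eq:loss}
\min_{\LL\in\R^{n_1\times r},\ \RR\in\R^{n_2\times r}}\ \frac12\nop{\Aop(\LL\RR^\top)-\bm y}^2 .
\end{equation}
Tong, Ma and Chi \cite{TMC} analyzed scaled gradient descent (ScaledGD) for this program. For Gaussian $\bm A_i$, they proved linear convergence at a rate independent of $\kappa$ when $m\gtrsim(n_1+n_2)r^2\kappa^2$. Li and Huang \cite[Theorem 3.1]{LH} lowered the requirement to $m\gtrsim(n_1+n_2)r\kappa^2$, which is optimal in the rank and the dimensions. The first analysis uses only the restricted isometry property (RIP). The second adds a decoupling construction and a long comparison of two trajectories. This suggests the following question:

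{\em Can the optimal dependence on the rank be proved by an argument about as short as one that uses only the RIP?}

\subsection{Related work}
Nuclear norm minimization recovers $\Xs$ from $O((n_1+n_2)r)$ Gaussian measurements \cite{CP}. For factorized gradient descent started from the spectral initialization, linear dependence on $r$ was first obtained by St\"oger and Zhu \cite{SZ}, in the positive semidefinite (PSD) case. For each rank-one direction in a net, they rerun the algorithm with that component removed from every $\bm A_i$, and they show that the resulting \emph{virtual sequence} stays near the true one. This technique was adapted to Riemannian gradient descent by Cai, Wu and Xia \cite{CWX}, to ScaledGD by Li and Huang \cite{LH}, and to the Riemannian Gauss--Newton method by Wu, Cai, Xu and Yang \cite{WCXY}.

The proof in \cite{LH} is the only earlier proof of the ScaledGD theorem that we know. It takes the decoupling and initialization estimates from \cite{CWX} and local convergence from \cite{TMC}. It then establishes two further contraction estimates, one for the error and one for the distance to the virtual sequences.

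We keep three ideas that go back to \cite{SZ}: supplementing the RIP with orthogonal invariance, controlling the operator norm until the Frobenius error is small, and tracking the operator norm error together with a Frobenius-type measure of sensitivity. The principle that an RIP operator improves when composed with a random isometry is due to Krahmer and Ward \cite{KW}, who used random signs to obtain Johnson--Lindenstrauss embeddings; see also \cite{ORS}. Our norm \eqref{eq:norm} is a matrix version of the usual norm on an algebra of Lipschitz functions \cite{Sherbert}.

\subsection{Our contributions}
We prove the theorem of \cite{LH} in full, with a wider range of step sizes. Two observations make the proof short.

First, symmetry can replace independence. We fix $\Aop$ and regard the iterates as functions of a rotation of its argument. The quantity that the virtual sequences were built to control then becomes an odd function, and an odd Lipschitz function on the orthogonal group is small with high probability.

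Second, the size of the error and its Lipschitz constant combine into one submultiplicative norm. A single calculation in this norm replaces both contraction estimates of \cite{LH}, and the same calculation gives local convergence.

Apart from elementary linear algebra, we quote only three standard facts: the RIP of Gaussian operators, concentration on $\mathrm{SO}(d)$, and the net bound for the operator norm. No result about any recovery algorithm is quoted.

\subsection{Notations}
Put $n:=n_1+n_2$. We write $\nop{\cdot}$ for the operator or Euclidean norm and $\nf{\cdot}$ for the Frobenius norm. As in \cite{TMC}, we also use the partial Frobenius norm
\[
\nr{\MM}:=\Big(\sum_{i\le r}\sigma_i(\MM)^2\Big)^{1/2}
=\max\{\langle\MM,\ZZ\rangle:\ \rank\ZZ\le r,\ \nf{\ZZ}=1\}.
\]
It satisfies $\nop{\MM}\le\nr{\MM}\le\sqrt r\nop{\MM}$ and $\nr{\BB\MM\BB'}\le\nop{\BB}\nr{\MM}\nop{\BB'}$. If $\rank\MM\le kr$, then $\nf{\MM}\le\sqrt k\nr{\MM}$.

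The pseudoinverse of $\XX$ is $\XX^\dagger$. The orthogonal projections onto its column and row spaces are $\PP_{\XX}:=\XX\XX^\dagger$ and $\QQ_{\XX}:=\XX^\dagger\XX$, abbreviated to $\Ps,\Qs$ when $\XX=\Xs$. Truncation of the singular value decomposition (SVD) to rank $r$ is denoted by $\Tr$. Finally, $\Xs=\Vs\Ss\Ws^\top$ is a compact SVD, $\sigma_{\min}(\Xs):=\sigma_r(\Xs)$, and $\kappa:=\nop{\Xs}/\sigma_{\min}(\Xs)$.

\subsection{Organization}
Section~\ref{sec:alg} recalls the algorithm and Section~\ref{sec:main} states the results. Section~\ref{sec:proof} derives them from two lemmas, which are proved in Appendix~\ref{app:proofs}. Section~\ref{sec:disc} discusses the limits of the method. Appendix~\ref{app:aux} contains the auxiliary facts.

\section{Scaled Gradient Descent}\label{sec:alg}
Let $\Aop^*$ be the adjoint of $\Aop$, and let $\widetilde{\bm V}\widetilde{\bm\Sigma}\widetilde{\bm W}^\top$ be a compact SVD of $\Tr(\Aop^*(\bm y))$. ScaledGD with step size $\mu$ starts from $\LL_0=\widetilde{\bm V}\widetilde{\bm\Sigma}^{1/2}$ and $\RR_0=\widetilde{\bm W}\widetilde{\bm\Sigma}^{1/2}$, and iterates
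\begin{equation}\label{eq:alg}
\begin{aligned}
\LL_{t+1}&=\LL_t-\mu\,\GG_t\RR_t(\RR_t^\top\RR_t)^{-1},\\
\RR_{t+1}&=\RR_t-\mu\,\GG_t^\top\LL_t(\LL_t^\top\LL_t)^{-1},
\end{aligned}
\end{equation}
where $\XX_t:=\LL_t\RR_t^\top$ and $\GG_t:=\Aop^*(\Aop(\XX_t)-\bm y)=\Aop^*\Aop(\XX_t-\Xs)$.

The step is defined whenever $\rank\XX_t=r$. In that case
\[
\XX_t^\dagger=\RR_t(\RR_t^\top\RR_t)^{-1}(\LL_t^\top\LL_t)^{-1}\LL_t^\top,
\]
and multiplying the two updates gives, as in \cite{LH},
\begin{equation}\label{eq:product}
\XX_{t+1}=\XX_t-\mu\big(\PP_{\XX_t}\GG_t+\GG_t\QQ_{\XX_t}\big)+\mu^2\GG_t\XX_t^\dagger\GG_t .
\end{equation}
Since $\XX_0=\Tr(\Aop^*\Aop(\Xs))$, the matrices $\XX_t$ depend on $\Aop$ only through $\Aop^*\Aop$.

\section{Main result}\label{sec:main}
Let $\LL_\star:=\Vs\Ss^{1/2}$ and $\RR_\star:=\Ws\Ss^{1/2}$. For $\XX=\LL\RR^\top$, the error metric of \cite{TMC,LH} is
\[
\dist^2(\XX,\Xs):=\inf_{\BB\in\mathrm{GL}(r)}
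\nf{(\LL\BB-\LL_\star)\Ss^{1/2}}^2+\nf{(\RR\BB^{-\top}-\RR_\star)\Ss^{1/2}}^2 .
\]

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ with the following property. Let $\Xs\in\R^{n_1\times n_2}$ have rank $r$, let $0<c_0\le\frac1{100}$ and $0<\mu\le\frac12$, and let $\bm A_1,\dots,\bm A_m$ in \eqref{eq:A} have independent $\mathcal N(0,1)$ entries. Suppose that
\begin{equation}\label{eq:m}
m\ge Cc_0^{-2}\big(n_1+n_2+\log(1/\mu)\big)\,r\kappa^2 .
\end{equation}
Then, with probability at least $1-2e^{-(n_1+n_2)}$, ScaledGD is well defined and, for all $t\ge0$,
\begin{equation}\label{eq:main}
\max\big\{\dist(\XX_t,\Xs),\ \nf{\XX_t-\Xs}\big\}
\le2\sqrt r\Big(1-\frac\mu2\Big)^tc_0\,\sigma_{\min}(\Xs).
\end{equation}
\end{theorem}

\begin{remark}
In \cite[Theorem 3.1]{LH}, $c_0$ and $c_\mu$ are constants and $c_\mu\le\mu\le\frac1{32}$. In that setting \eqref{eq:m} follows from $m\ge C'(n_1+n_2)r\kappa^2$, with the constant $C'=Cc_0^{-2}(1+\log(1/c_\mu))$. The conclusion there has prefactors $8$ and $12$ in place of $2$, rate $1-\mu/10$, and failure probability $7e^{-(n_1+n_2)}$. Theorem~\ref{thm:main} therefore contains that result.
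\end{remark}

We deduce Theorem~\ref{thm:main} from a statement about a deterministic operator. Let $\nu$ be the Haar probability measure on the orthogonal group $\mathrm O(n_1)$, and for $\UU\in\mathrm O(n_1)$ put
\[
\Aop_{\UU}(\XX):=\Aop(\UU\XX).
\]
Below, $K\ge1$ is the absolute constant of Lemma~\ref{lem:rot}.

\begin{theorem}\label{thm:rip}
Let $\Xs,c_0,\mu$ be as in Theorem~\ref{thm:main}, with $n_1\ge n_2$. Let $\Aop$ be any linear operator satisfying the rank-$5r$ RIP (Definition~\ref{def:rip}) with constant
\begin{equation}\label{eq:delta}
\delta:=\frac{c_0}{3K\lambda\kappa},\qquad\text{where}\quad
\lambda:=\Big(2+\frac{\log(1/\mu)}{n}\Big)^{1/2}.
\end{equation}
Then, for all $\UU$ outside a set of $\nu$-measure at most $e^{-n}$, ScaledGD with operator $\Aop_{\UU}$ and data $\Aop_{\UU}(\Xs)$ is well defined and satisfies \eqref{eq:main} for all $t\ge0$.
\end{theorem}

\section{Proof of the main result}\label{sec:proof}
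Transposing the problem exchanges $\LL_t$ and $\RR_t$. Multiplying $\Xs$ by $a>0$ multiplies both sides of \eqref{eq:main} by $a$. We therefore assume, here and in the appendices, that
\[
n_1\ge n_2,\qquad \sigma_{\min}(\Xs)=1,\qquad\text{so that}\quad\nop{\Xs}=\kappa,\quad\nop{\Xs^\dagger}=1 .
\]

\begin{definition}[RIP]\label{def:rip}
The operator $\Aop$ satisfies the rank-$k$ RIP with constant $\delta\in(0,1)$ if $\big|\nop{\Aop(\ZZ)}^2-\nf{\ZZ}^2\big|\le\delta\nf{\ZZ}^2$ whenever $\rank\ZZ\le k$.
\end{definition}

The following standard fact is due to Cand\`es and Plan \cite[Theorem 2.3]{CP}. The dependence on $\delta$ is recorded, for example, in \cite[Lemma 3.3]{WCXY}.

\begin{lemma}\label{lem:gauss}
There is an absolute constant $C_1$ such that, if $m\ge C_1\delta^{-2}kn$, the Gaussian operator \eqref{eq:A} satisfies the rank-$k$ RIP with constant $\delta$ with probability at least $1-e^{-n}$.
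\end{lemma}

Write $\Dop:=\Aop^*\Aop-\mathcal I$, where $\mathcal I$ is the identity. Under the rank-$5r$ RIP, polarization gives $|\langle\Dop(\ZZ),\ZZ'\rangle|\le\delta\nf{\ZZ}\nf{\ZZ'}$ for $\rank\ZZ\le4r$ and $\rank\ZZ'\le r$. Hence
\begin{equation}\label{eq:rip}
\nr{\Dop(\ZZ)}\le\delta\nf{\ZZ}\le2\delta\nr{\ZZ}\qquad\text{whenever }\rank\ZZ\le4r .
\end{equation}
The same bound holds for the rotated operators
\[
\Dop_{\UU}(\ZZ):=(\Aop_{\UU}^*\Aop_{\UU}-\mathcal I)(\ZZ)=\UU^\top\Dop(\UU\ZZ).
\]

\subsection{The main idea of the proof}
Let $\ZZ_t:=\XX_t-\Xs$. In a suitable submultiplicative norm, one step of ScaledGD contracts $\ZZ_t$ provided that $\ZZ_t$ is small and $\Dop(\ZZ_t)$ is smaller by a constant factor. In the norm $\nr{\cdot}$ the second condition is \eqref{eq:rip}, but the initial error may be of order $\sqrt r$. In the operator norm the initial error is small, but the second condition does not hold uniformly over low-rank matrices \cite[Section 3.1]{SZ}.

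We obtain both conditions by running the algorithm for all $\Aop_{\UU}$ at once and measuring the function $\UU\mapsto\ZZ_t(\UU)$. There are three steps:
\begin{itemize}
\item[(i)] Define a norm on such functions in which the analogue of \eqref{eq:rip} holds after a small set of rotations is discarded (Subsection~\ref{sec:rot}).
\item[(ii)] Prove one contraction estimate, valid both in this norm and in $\nr{\cdot}$ (Subsection~\ref{sec:contr}).
\item[(iii)] Use the first norm for $\lceil\mu^{-1}\log r\rceil$ iterations and the second from then on (Subsection~\ref{sec:final}).
\end{itemize}

\subsection{Random rotations}\label{sec:rot}
Call $\Omega\subset\mathrm O(n_1)$ \emph{symmetric} if it is closed and $\Omega=-\Omega$. A matrix-valued function $\FF$ on $\Omega$ is \emph{even} if $\FF(-\UU)=\FF(\UU)$, and \emph{odd} if $\FF(-\UU)=-\FF(\UU)$. Define
\begin{equation}\label{eq:norm}
\|\FF\|_\Omega:=\sup_{\UU\in\Omega}\nop{\FF(\UU)}
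+\sup_{\substack{\UU,\UU'\in\Omega\\ \UU\ne\UU'}}\frac{\nr{\FF(\UU)-\FF(\UU')}}{\nf{\UU-\UU'}} .
\end{equation}
Shrinking $\Omega$ does not increase this norm, and a constant function $\BB$ has norm $\nop{\BB}$. The next lemma takes the place of the virtual sequences.

\begin{lemma}\label{lem:rot}
There is an absolute constant $K\ge1$ with the following property. Let $\Aop$ satisfy the rank-$5r$ RIP with constant $\delta$, let $\lambda\ge1$, and let $\Omega$ be symmetric. Let $\ZZ:\Omega\to\R^{n_1\times n_2}$ be even, with $\|\ZZ\|_\Omega<\infty$ and values of rank at most $2r$. Put $\EE(\UU):=\Dop_{\UU}(\ZZ(\UU))$. Then there is a symmetric set $\Omega'\subset\Omega$ such that
\[
\nu(\Omega\setminus\Omega')\le e^{-\lambda^2n}
\qquad\text{and}\qquad
\|\EE\|_{\Omega'}\le K\lambda\delta\,\|\ZZ\|_\Omega .
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:rot}.
\end{proof}

\subsection{Error contraction}\label{sec:contr}
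Let $\nn{\cdot}$ stand either for $\|\cdot\|_\Omega$ on functions, with all operations taken pointwise, or for $\nr{\cdot}$ on single matrices. In both cases $\nn{\FF}$ bounds the operator norm of every value of $\FF$, and two rules hold.

\emph{Product rule.} For constant matrices $\BB,\BB'$,
\begin{equation}\label{eq:prod}
\nn{\FF\GG}\le\nn{\FF}\,\nn{\GG},\qquad
\nn{\BB\FF\BB'}\le\nop{\BB}\,\nn{\FF}\,\nop{\BB'} .
\end{equation}
For $\|\cdot\|_\Omega$, apply
$\nr{\FF_1\GG_1-\FF_2\GG_2}\le\nr{\FF_1-\FF_2}\nop{\GG_1}+\nop{\FF_2}\nr{\GG_1-\GG_2}$
to the values at two points of $\Omega$.

\emph{Chain rule.} Suppose that a map $\phi$ between matrices is $\ell$-Lipschitz, both for $\nop{\cdot}$ and for $\nr{\cdot}$, on a set containing $\Xs$ and all values of $\XX$. Then
\begin{equation}\label{eq:chain}
\nn{\phi(\XX)-\phi(\Xs)}\le\ell\,\nn{\XX-\Xs}.
\end{equation}
For $\|\cdot\|_\Omega$, bound the two terms of \eqref{eq:norm} separately.

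These rules are all that the contraction estimate requires of the norm.

\begin{lemma}\label{lem:step}
Let $\nn{\cdot}$ be either norm and let $0<\mu\le\frac12$. Let $\XX$ have rank at most $r$, put $\ZZ:=\XX-\Xs$ and $\GG:=\ZZ+\EE$, and suppose that
\[
\nn{\ZZ}\le z\le\frac1{100},\qquad\nn{\EE}\le\frac z{10}.
\]
Then $\XX_+:=\XX-\mu(\PP_{\XX}\GG+\GG\QQ_{\XX})+\mu^2\GG\XX^\dagger\GG$ satisfies
\[
\nn{\XX_+-\Xs}\le\Big(1-\frac\mu2\Big)z .
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:step}.
\end{proof}

\subsection{Proof of Theorems~\ref{thm:main} and~\ref{thm:rip}}\label{sec:final}

\begin{proof}[Proof of Theorem~\ref{thm:rip}]
Put $\rho:=1-\mu/2$ and $T:=\lceil\mu^{-1}\log r\rceil$, so that $\sqrt r\rho^T\le1$. Let $\XX_t(\UU)$ be the iterates for the operator $\Aop_{\UU}$, and set
\[
\ZZ_t(\UU):=\XX_t(\UU)-\Xs,\qquad\EE_t(\UU):=\Dop_{\UU}(\ZZ_t(\UU)).
\]
Then \eqref{eq:product} holds with $\GG_t=\ZZ_t+\EE_t$. Since $\Aop_{-\UU}=-\Aop_{\UU}$ and the iterates depend only on $\Aop_{\UU}^*\Aop_{\UU}$, each $\ZZ_t$ is even. Its values have rank at most $2r$. The inductions below maintain $\nop{\ZZ_t}\le c_0<1$, so $\XX_t$ has rank exactly $r$ and the next step is defined.

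\smallskip
\noindent\emph{The first $T$ iterations.}
We construct symmetric sets $\Omega_0\supset\dots\supset\Omega_T$ such that
\begin{equation}\label{eq:ind}
\nu(\Omega_t)\ge1-(t+1)e^{-\lambda^2n},\qquad\|\ZZ_t\|_{\Omega_t}\le c_0\rho^t .
\end{equation}
Apply Lemma~\ref{lem:rot} to the constant function $\Xs$ on $\mathrm O(n_1)$. It gives a set $\Omega_0$ on which $\YY(\UU):=\Aop_{\UU}^*\Aop_{\UU}(\Xs)$ satisfies
\[
\|\YY-\Xs\|_{\Omega_0}\le K\lambda\delta\kappa=c_0/3 .
\]
We have $\XX_0=\Tr(\YY)$, and $\Tr$ is $3$-Lipschitz within operator distance $1/20$ of $\Xs$ by Lemma~\ref{lem:lip}(ii). The chain rule gives \eqref{eq:ind} for $t=0$.

Given \eqref{eq:ind} for some $t<T$, apply Lemma~\ref{lem:rot} to $\ZZ_t$ on $\Omega_t$. It gives a set $\Omega_{t+1}$ of the required measure with
\[
\|\EE_t\|_{\Omega_{t+1}}\le K\lambda\delta\,c_0\rho^t\le c_0\rho^t/10 .
\]
Lemma~\ref{lem:step}, in the norm $\|\cdot\|_{\Omega_{t+1}}$ and with $z=c_0\rho^t$, completes the induction.

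Since $T+1\le(1+\log r)/\mu\le e^n/\mu$ and $e^{-\lambda^2n}=\mu e^{-2n}$, we obtain $\nu(\Omega_T)\ge1-e^{-n}$.

\smallskip
\noindent\emph{The remaining iterations.}
Fix $\UU\in\Omega_T$. We claim that
\begin{equation}\label{eq:all}
\nr{\ZZ_t}\le z_t:=\sqrt r\,c_0\rho^t\qquad\text{for all }t\ge0 .
\end{equation}
For $t\le T$ this follows from \eqref{eq:ind}. If it holds for some $t\ge T$, then $z_t\le c_0$, and \eqref{eq:rip} gives $\nr{\EE_t}\le2\delta z_t\le z_t/10$. Lemma~\ref{lem:step}, now in the norm $\nr{\cdot}$, gives \eqref{eq:all} for $t+1$.

Finally, $\nf{\ZZ_t}\le\sqrt2z_t$ because $\rank\ZZ_t\le2r$. As $\nop{\ZZ_t}\le\frac1{100}$ for all $t$, Lemma~\ref{lem:dist} gives $\dist(\XX_t,\Xs)\le\frac{100}{99}\sqrt2z_t\le2z_t$. This proves \eqref{eq:main}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For $\delta$ as in \eqref{eq:delta},
\[
\delta^{-2}rn=9K^2c_0^{-2}\big(2n+\log(1/\mu)\big)r\kappa^2 .
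\]
Take $C=90C_1K^2$. By \eqref{eq:m} and Lemma~\ref{lem:gauss}, $\Aop$ satisfies the rank-$5r$ RIP with constant $\delta$ with probability at least $1-e^{-n}$. Draw $\UU\sim\nu$ independently of $\Aop$. Conditioning on $\Aop$ and using Theorem~\ref{thm:rip}, we find that the conclusion holds for $\Aop_{\UU}$ with probability at least $1-2e^{-n}$. The measurement matrices of $\Aop_{\UU}$ are $\UU^\top\bm A_i$, which are again independent standard Gaussian matrices. Thus $\Aop_{\UU}$ has the same law as $\Aop$, and the theorem follows.
\end{proof}

\section{Discussions}\label{sec:disc}
The proof uses two properties of the Gaussian ensemble: the RIP, and invariance under rotations on the side of the larger dimension. It leaves several matters open.
\begin{itemize}
\item \textbf{The condition number.} The factor $\kappa^2$ remains in \eqref{eq:m}. It enters only at initialization, through $\|\Xs\|_\Omega=\kappa$.
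\item \textbf{Other ensembles.} Theorem~\ref{thm:rip} needs the random rotation. It gives no guarantee for a prescribed target measured by an unrotated ensemble, such as one with independent $\pm1$ entries.
\item \textbf{The PSD model.} The natural action in \cite{SZ} is $\XX\mapsto\UU\XX\UU^\top$, which is even in $\UU$. Our parity argument does not apply to it as it stands.
\end{itemize}

\appendix

\section{Proofs of supporting lemmas in Section~\ref{sec:proof}}\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:rot}}\label{app:rot}
Put $\ell:=2\delta\|\ZZ\|_\Omega$. We may assume that $\Omega$ is nonempty and $\ell>0$. The function
\[
\FF(\UU):=\Dop(\UU\ZZ(\UU))
\]
is odd, and $\EE(\UU)=\UU^\top\FF(\UU)$. For $\UU,\UU'\in\Omega$, the matrix
\[
\UU\ZZ(\UU)-\UU'\ZZ(\UU')=(\UU-\UU')\ZZ(\UU)+\UU'\big(\ZZ(\UU)-\ZZ(\UU')\big)
\]
has rank at most $4r$, and its partial Frobenius norm is at most $\|\ZZ\|_\Omega\nf{\UU-\UU'}$. By \eqref{eq:rip},
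\begin{equation}\label{eq:Flip}
\nr{\FF(\UU)-\FF(\UU')}\le\ell\,\nf{\UU-\UU'} .
\end{equation}

Fix unit vectors $\bm w\in\R^{n_1}$ and $\bm v\in\R^{n_2}$. The function $f(\UU):=\bm w^\top\FF(\UU)\bm v$ is odd and $\ell$-Lipschitz on $\Omega$. We extend it to $\mathrm O(n_1)$ with both properties by taking the odd part $\frac12(g(\UU)-g(-\UU))$ of McShane's extension \cite{McShane},
\[
g(\UU):=\inf_{\UU'\in\Omega}\big\{f(\UU')+\ell\,\nf{\UU-\UU'}\big\}.
\]
Let $a_+$ and $a_-$ be the means of $f$ over the two components $\{\det\UU=\pm1\}$. Oddness gives $a_++a_-=0$. Multiplication by $\diag(-1,1,\dots,1)$ is a measure-preserving isometry between the components, and it moves every point by distance $2$. Hence $|a_+-a_-|\le2\ell$, and so $|a_\pm|\le\ell$.

Apply Lemma~\ref{lem:standard}(i) on each component with $s:=\lambda\sqrt{8/c}$. Since $n_1\ge n/2$,
\[
\nu\{|f|>(1+s)\ell\}\le2e^{-cn_1s^2}\le2e^{-4\lambda^2n}.
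\]
The set $\Omega':=\{\UU\in\Omega:\nop{\FF(\UU)}\le2(1+s)\ell\}$ is symmetric. A union bound over the pairs $(\bm w,\bm v)$ of Lemma~\ref{lem:standard}(ii) gives
\[
\nu(\Omega\setminus\Omega')\le2\cdot9^ne^{-4\lambda^2n}\le e^{-\lambda^2n}.
\]
By \eqref{eq:Flip}, $\|\FF\|_{\Omega'}\le(3+2s)\ell$. The function $\UU\mapsto\UU^\top$ has norm at most $2$, so the product rule gives
\[
\|\EE\|_{\Omega'}\le2(3+2s)\ell=(12+8s)\,\delta\,\|\ZZ\|_\Omega .
\]
The lemma follows with $K:=12+8\sqrt{8/c}$. \qed

\subsection{Proof of Lemma~\ref{lem:step}}\label{app:step}
Lemma~\ref{lem:lip}(i) and the chain rule \eqref{eq:chain} give
\begin{equation}\label{eq:pert}
\nn{\PP_{\XX}-\Ps}\le3z,\qquad\nn{\QQ_{\XX}-\Qs}\le3z,\qquad\nn{\XX^\dagger-\Xs^\dagger}\le8z .
\end{equation}
Since $\nop{\Xs^\dagger}=1$, the product rule \eqref{eq:prod} then gives, for any $\FF$,
\begin{equation}\label{eq:quad}
\nn{\FF\XX^\dagger\FF}\le(1+8z)\nn{\FF}^2\le1.1\,\nn{\FF}^2 .
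\end{equation}
Write
\begin{equation}\label{eq:split}
\begin{aligned}
\XX_+-\Xs={}&\big[\ZZ-\mu(\Ps\ZZ+\ZZ\Qs)\big]-\mu(\Ps\EE+\EE\Qs)\\
&-\mu\big((\PP_{\XX}-\Ps)\GG+\GG(\QQ_{\XX}-\Qs)\big)+\mu^2\GG\XX^\dagger\GG .
\end{aligned}
\end{equation}
In terms of the orthogonal matrices $\JJ_1:=2\Ps-\II$ and $\JJ_2:=2\Qs-\II$, the square bracket equals
\[
(1-2\mu)\ZZ+\frac\mu2(\ZZ-\JJ_1\ZZ\JJ_2)+2\mu(\II-\Ps)\ZZ(\II-\Qs).
\]
The first two terms together have norm at most $(1-\mu)z$. The third is of second order: from $\XX=\XX\XX^\dagger\XX$ and $(\II-\Ps)\Xs=\Xs(\II-\Qs)=0$ we get
\[
(\II-\Ps)\ZZ(\II-\Qs)=(\II-\Ps)\ZZ\XX^\dagger\ZZ(\II-\Qs).
\]
By \eqref{eq:quad}, the square bracket therefore has norm at most $(1-\mu)z+2.2\mu z^2$.

We bound the other three terms of \eqref{eq:split} using $\nn{\EE}\le0.1z$, $\nn{\GG}\le1.1z$, \eqref{eq:pert} and \eqref{eq:quad}. Since $\mu\le\frac12$ and $z\le\frac1{100}$,
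\begin{align*}
\nn{\XX_+-\Xs}&\le(1-\mu)z+2.2\mu z^2+0.2\mu z+6.6\mu z^2+1.4\mu^2z^2\\
&\le(1-0.8\mu+10\mu z)z\le(1-\mu/2)z .
\end{align*}
This proves the lemma. \qed

\section{Auxiliary Lemmas}\label{app:aux}
We first state two textbook facts. Part (i) goes back to Gromov and Milman \cite{GM}; see \cite[Theorem 5.2.7]{HDP}. For part (ii), take $1/4$-nets of the two unit spheres \cite[Corollary 4.2.13 and Section 4.4.1]{HDP}.

\begin{lemma}\label{lem:standard}
\leavevmode
\begin{itemize}
\item[(i)] There is an absolute constant $c>0$ such that the following holds. If $\UU$ is Haar distributed on $\mathrm{SO}(d)$ and $f:\mathrm{SO}(d)\to\R$ is $\ell$-Lipschitz for the Frobenius distance, then
\[
\mathbb P\{|f(\UU)-\mathbb Ef(\UU)|>s\ell\}\le2e^{-cds^2}\qquad\text{for all }s>0 .
\]
\item[(ii)] There is a set $\mathcal N$ of at most $9^{n_1+n_2}$ pairs of unit vectors such that $\nop{\MM}\le2\max_{(\bm w,\bm v)\in\mathcal N}|\bm w^\top\MM\bm v|$ for all $\MM\in\R^{n_1\times n_2}$.
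\end{itemize}
\end{lemma}

The remaining two lemmas are deterministic. Recall that $\sigma_{\min}(\Xs)=1$. The identities used for part (i) below are classical; see Wedin \cite{Wedin}.

\begin{lemma}\label{lem:lip}
The following hold both for $\nop{\cdot}$ and for $\nr{\cdot}$.
\begin{itemize}
\item[(i)] On $\mathcal M:=\{\XX:\rank\XX\le r,\ \nop{\XX-\Xs}\le\frac1{10}\}$, the maps $\XX\mapsto\PP_{\XX}$ and $\XX\mapsto\QQ_{\XX}$ are $3$-Lipschitz, and $\XX\mapsto\XX^\dagger$ is $8$-Lipschitz.
\item[(ii)] On $\{\YY:\nop{\YY-\Xs}\le\frac1{20}\}$, the map $\Tr$ is single-valued and $3$-Lipschitz.
\end{itemize}
\end{lemma}
\begin{proof}
Let $\|\cdot\|$ be either norm. For $\XX_1,\XX_2\in\mathcal M$, write $\DD:=\XX_1-\XX_2$, $\PP_i:=\PP_{\XX_i}$ and $\QQ_i:=\QQ_{\XX_i}$.

(i) By Weyl's inequality, $\rank\XX_i=r$ and $\nop{\XX_i^\dagger}\le\frac{10}9$. Expanding the right-hand sides shows that
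\begin{align*}
\PP_1-\PP_2&=(\II-\PP_2)\DD\XX_1^\dagger+\big((\II-\PP_1)\DD\XX_2^\dagger\big)^\top,\\
\XX_1^\dagger-\XX_2^\dagger&=-\XX_1^\dagger\DD\XX_2^\dagger+\XX_1^\dagger(\PP_1-\PP_2)+(\QQ_1-\QQ_2)\XX_2^\dagger .
\end{align*}
The first identity gives $\|\PP_1-\PP_2\|\le3\|\DD\|$, and transposition gives the same bound for $\QQ_1-\QQ_2$. The second then gives the constant $\frac{100}{81}+\frac{60}9\le8$.

(ii) Let $\YY_1,\YY_2$ lie in the given ball. Weyl's inequality gives $\sigma_{r+1}(\YY_i)\le\frac1{20}<\sigma_r(\YY_i)$. So $\XX_i:=\Tr(\YY_i)$ is unique, the remainder $\Sm_i:=\YY_i-\XX_i$ has $\nop{\Sm_i}\le\frac1{20}$, and $\XX_i\in\mathcal M$. Put $\HH:=\YY_1-\YY_2$. Since $\PP_i\Sm_i=0$ and $\Sm_i\QQ_i=0$,
\[
\PP_1\DD=\PP_1\HH+(\PP_1-\PP_2)\Sm_2,\qquad
\DD\QQ_2=\HH\QQ_2+\Sm_1(\QQ_1-\QQ_2).
\]
Also $(\II-\PP_1)\DD(\II-\QQ_2)=0$, so $\DD=\PP_1\DD+(\II-\PP_1)\DD\QQ_2$. Part (i) now gives $\|\DD\|\le2\|\HH\|+\frac6{20}\|\DD\|$, and hence $\|\DD\|\le3\|\HH\|$.
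\end{proof}

The last lemma is a local form of \cite[Lemma 24]{TMC}.

\begin{lemma}\label{lem:dist}
Let $\LL\in\R^{n_1\times r}$, $\RR\in\R^{n_2\times r}$, $\XX=\LL\RR^\top$ and $\ZZ=\XX-\Xs$. If $\nop{\ZZ}\le\frac1{100}$, then $\dist(\XX,\Xs)\le\frac{100}{99}\nf{\ZZ}$.
\end{lemma}
\begin{proof}
The matrix $\MM:=(\Vs^\top\LL)(\RR^\top\Ws)=\Ss(\II+\Ss^{-1}\Vs^\top\ZZ\Ws)$ is invertible, and $\nop{\MM^{-1}\Ss}\le\frac{100}{99}$. Take $\BB:=(\Vs^\top\LL)^{-1}\Ss^{1/2}=\RR^\top\Ws\MM^{-1}\Ss^{1/2}$. Then
\begin{align*}
(\LL\BB-\LL_\star)\Ss^{1/2}&=(\II-\Ps)\ZZ\Ws\MM^{-1}\Ss,\\
(\RR\BB^{-\top}-\RR_\star)\Ss^{1/2}&=\ZZ^\top\Vs .
\end{align*}
The claim follows from $\nf{(\II-\Ps)\ZZ}^2+\nf{\Vs^\top\ZZ}^2=\nf{\ZZ}^2$.
\end{proof}

\end{document}
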